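\documentclass[9pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{remark}{\bf Remark}
\newcommand{\col}{\mathrm{col}}
\newcommand{\res}{\mathrm{res}}

\begin{document}
\title{Cooperative Optimal Output Tracking by Stabilizing Policy Iteration: A Short Proof With Finite Termination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorems of Li and Dong on cooperative optimal output tracking (COOT) for unknown discrete-time multi-agent systems, with the qualifications that those theorems need. First, one matrix identity shows that stabilizing policy iteration keeps its scaled closed loop stable, finds a stabilizing gain in finitely many steps, and then converges to the optimal gain. This holds for every stabilizable plant with positive definite weights, every initial gain and every step fraction $0<a<1$. The original proof does not establish finite termination. Then, the $Q$-learning version follows by lifting the plant, and its own step-size scheme also admits $a=1$. Under the usual regulation assumptions, the data rank conditions and a convergent observer, tracking is asymptotically exact if the followers' state matrices are nonsingular and the observer error vanishes on the recorded data. A modified feedforward step removes these two restrictions. Finally, examples show that the original statements fail without the qualifications.
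\end{abstract}

\section{Introduction}
Policy iteration (PI) is a basic tool of reinforcement learning for linear-quadratic control. It alternates between a Lyapunov equation and a gain update \cite{hewer}, and both operations can be performed on recorded data \cite{jiang2012,lopez}. Together with output regulation theory \cite{huangbook} and a distributed observer \cite{huang}, such learning methods yield cooperative optimal output tracking (COOT) designs for multi-agent systems (MASs) with unknown dynamics \cite{jiang2023,source}.

Classical PI cannot start without a stabilizing gain. One remedy is to damp the plant until a given gain stabilizes it, and then to remove the damping gradually. This is done with a discount factor in \cite{lamperski}, with a continuous-time homotopy in \cite{chen}, and with explicit discrete-time step-sizes in \cite{pang,damping}. The delicate question is whether the original plant is ever reached, because the explicit steps shrink as the value matrix grows. In \cite{perdomo,zhao,zhang}, the cost is kept bounded by re-optimizing the policy before each step. That bound is unavailable when each step contains only one policy update. In this setting, the termination argument of \cite[Thm.~3]{pang} for controllable plants presupposes a uniform lower bound on the steps, and \cite[Prop.~2]{cao} for continuous-time stochastic plants assumes bounded value matrices.

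Li and Dong \cite{source} build two COOT algorithms on a stabilizing PI (SPI) with one update per step. Their main results \cite[Thms.~4 and~6]{source} state that both algorithms solve the COOT problem from an arbitrary initial gain. The proofs pass through Hewer's theorem, an auxiliary Lyapunov equation for each of two step-size schemes, and the $Q$-learning theory of \cite{lopez}. They take for granted that the SPI loop ends.

We reprove these results from textbook facts alone. The contributions are threefold: (i). Compared with \cite{source,pang,damping}, we need neither Hewer's theorem nor an auxiliary Lyapunov equation, since stability and optimality both follow from the identity \eqref{eq:key}; (ii). The same identity proves finite termination under stabilizability, without the boundedness assumption of \cite{cao}; (iii). The second step-size scheme is shown to be the first one applied to a lifted plant, so $Q$-learning needs no separate theory.

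The printed theorems cannot be proved verbatim, and Section~\ref{sec:ex} gives a counterexample for each of our four qualifications. Two are already used in the proofs of \cite{source}: the observer gains must satisfy \eqref{eq:mu}, and exact tracking requires that the observer error in the data vanish. For a small error we prove a proportional bound. The other two are that the first scheme can produce an unsolvable equation at the endpoint $a=1$, and that the feedforward step can fail for a singular state matrix. We also give a replacement for that step which tracks exactly for every state matrix and every observer error in the data.

{\it Notations:}
$\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_{\ell^2}^2=\sum_{t\ge0}\|x_t\|^2$. The symbols $\rho$, $\sigma_{\min}$, $\dagger$ and $\col$ denote spectral radius, least singular value, pseudoinverse and vertical stacking. A matrix is Schur if $\rho<1$. The graph has leader $0$, followers $1,\ldots,N$ and weights $a_{ij}\ge0$, with $a_{ij}>0$ exactly when $i$ receives from $j\ne i$. The matrix $\mathcal H\in\mathbb R^{N\times N}$ has entries $h_{ii}=\sum_{j=0}^Na_{ij}$ and $h_{ij}=-a_{ij}$ for $j\ne i$.

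\section{Problem Formulation And Preliminaries}
Consider the leader $v(t+1)=Ev(t)$ and the followers
\begin{align*}
x_i(t+1)&=A_ix_i(t)+B_iu_i(t),\\
e_i(t)&=C_ix_i(t)+S_iu_i(t)+Fv(t),
\end{align*}
where $e_i$ is the tracking error and $A_i$, $B_i$ are unknown.

\begin{assumption}\label{A1}
Every pair $(A_i,B_i)$ admits a stabilizing gain.
\end{assumption}
\begin{assumption}\label{A2}
$\left[\begin{smallmatrix}A_i-\lambda I&B_i\\C_i&S_i\end{smallmatrix}\right]$ has full row rank for every $i$ and every eigenvalue $\lambda$ of $E$.
\end{assumption}
\begin{assumption}\label{A3}
Every follower is reached from the leader by a directed path.
\end{assumption}
\begin{assumption}\label{A4}
$\rho(E)\le1$.
\end{assumption}

Two standard facts are used repeatedly.

(F1) For $W>0$, the equation $P=W+\Phi^\top P\Phi$ has a positive definite solution if and only if $\Phi$ is Schur. Its only solution is then $\sum_{t\ge0}(\Phi^t)^\top W\Phi^t$.

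(F2) Let $y(t+1)=\Phi(t)y(t)+f(t)$, where $\Phi(t)$ tends to a Schur matrix. If $f$ is bounded, or decays exponentially, the same is true of $y$. (Use a norm in which the limit is a strict contraction.)

With $(E_0,F_0,\zeta_0)=(E,F,v)$, the observer of \cite{huang,source} is
\begin{align*}
E_i(t+1)&=E_i+\mu_i\textstyle\sum_{j=0}^Na_{ij}(E_j-E_i),\\
F_i(t+1)&=F_i+\mu_i\textstyle\sum_{j=0}^Na_{ij}(F_j-F_i),\\
\zeta_i(t+1)&=E_i\big(\zeta_i+\mu_i\textstyle\sum_{j=0}^Na_{ij}(\zeta_j-\zeta_i)\big),
\end{align*}
where the right sides are taken at time $t$. The gains are chosen so that
\begin{equation}\label{eq:mu}
\mathcal H^\mu:=I-\mathrm{diag}\{\mu_i\}\mathcal H\quad\text{is Schur}.
\end{equation}
Under Assumption~\ref{A3} it suffices to take $0<\mu_ih_{ii}\le1$, for $\mathcal H^\mu$ is then the transient block of a Markov chain absorbed at node $0$.

\begin{lemma}\label{lem:obs}
Under Assumption~\ref{A4} and \eqref{eq:mu}, the errors $E_i-E$, $F_i-F$ and $\zeta_i-v$ decay exponentially.
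\end{lemma}

{\it Proof.}
We argue as in \cite{huang}. The stacked errors $\tilde E$ and $\tilde F$ are multiplied by $\mathcal H^\mu\otimes I$ at each step, so they decay exponentially. Moreover,
\[
\tilde\zeta(t+1)=\mathrm{diag}\{E_i(t)\}(\mathcal H^\mu\otimes I)\tilde\zeta(t)+\tilde E(t)v(t).
\]
The coefficient tends to the Schur matrix $\mathcal H^\mu\otimes E$, and $v$ grows at most polynomially. Apply (F2). $\Box$

The followers can now be treated one at a time, so we drop the index $i$ except in $E_i$ and $F_i$. Write
\[
A_K=A-BK,\quad \bar C=[C,S],\quad Y=\col(X,U).
\]
The regulator equations are
\begin{equation}\label{eq:reg}
\Upsilon(Y):=XE-AX-BU=0,\qquad \bar CY+F=0,
\end{equation}
and we put $\res(Y)=\|\Upsilon(Y)\|+\|\bar CY+F\|$. The controller is
\begin{equation}\label{eq:ctrl}
u=-Kx+T\zeta.
\end{equation}

\begin{lemma}\label{lem:track}
Let Assumption~\ref{A4} and \eqref{eq:mu} hold, and let $A_K$ be Schur. If $T$ equals $U+KX$, or tends to it exponentially, then
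\[
\|e(t)\|\le o(1)+c\,\res(Y)\max_{s\le t}\|v(s)\|\qquad(t\to\infty),
\]
where $c$ depends only on the plant and $K$.
\end{lemma}

{\it Proof.}
By Lemma~\ref{lem:obs}, $d=T\zeta-(U+KX)v$ decays exponentially. For $\bar x=x-Xv$ we have
\begin{align*}
\bar x(t+1)&=A_K\bar x+Bd-\Upsilon(Y)v,\\
e&=(C-SK)\bar x+Sd+(\bar CY+F)v.
\end{align*}
The bound follows by superposition, since $\sum_t\|A_K^t\|<\infty$. $\Box$

If $Y$ solves \eqref{eq:reg}, then $\bar x$ and $\bar u=u-Uv$ satisfy $\bar x(t+1)=A\bar x+B\bar u$. Given $Q>0$ and $R>0$, the cost $\sum_t(\bar x^\top Q\bar x+\bar u^\top R\bar u)$ is minimized by $\bar u=-K^*\bar x$ with $K^*=(R+B^\top P^*B)^{-1}B^\top P^*A$. Here $P^*$ is the unique positive definite solution \cite{lewis} of
\begin{equation}\label{eq:are}
P=Q+A^\top PA-A^\top PB(R+B^\top PB)^{-1}B^\top PA.
\end{equation}
The COOT problem asks each follower to learn $K^*$ and a feedforward gain $T$ for which \eqref{eq:ctrl} gives $e(t)\to0$.

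\section{Model-Based Analysis of the COOT Problem}
\subsection{Solving the Regulator Equations}\label{sec:reg}
Under Assumption~\ref{A2}, the map $Y\mapsto(\Upsilon(Y),\bar CY)$ is onto \cite{huangbook}. Indeed, over $\mathbb C$ we may change basis to make $E$ upper triangular. Each column of $Y$ is then found from the preceding ones by solving a system whose matrix is, up to signs, that of Assumption~\ref{A2}. Returning to the original basis and taking real parts gives a real solution.

Let $Y_2,\ldots,Y_h$ be a basis of $\{Y:\bar CY=0\}$, and let $Y_1=-\bar C^\dagger\hat F$ for an estimate $\hat F$ of $F$. Let $\Xi_l$ estimate $M\Upsilon(Y_l)$, where $M$ is a square matrix. Write the linear system
\begin{equation}\label{eq:sys}
\sum_{l=2}^hb_l\Xi_l=-\Xi_1,\qquad \sum_{l=2}^hb_lY_l-Y=-Y_1
\end{equation}
as $\Omega\chi=\eta$, where $\chi$ lists the scalars $b_l$ and the entries of $Y$. In \cite{source} it is solved, from a given $\chi^0$, by
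\begin{equation}\label{eq:grad}
\chi^{n+1}=\chi^n-\kappa\Omega^\top(\Omega\chi^n-\eta),\quad 0<\kappa<2/\|\Omega\|^2.
\end{equation}

\begin{lemma}\label{lem:reg}
Let Assumption~\ref{A2} hold and $M$ be nonsingular. Suppose that $\|\hat F-F\|$ and all $\|\Xi_l-M\Upsilon(Y_l)\|$ are at most $\delta$. For all sufficiently small $\delta\ge0$, \eqref{eq:grad} converges and its limit satisfies $\res(Y)=O(\delta)$.
\end{lemma}

{\it Proof.}
At $\delta=0$, $\Omega$ has full row rank, because $M\Upsilon$ is onto when restricted to $\{Y:\bar CY=0\}$ and $Y$ is free in the second equation of \eqref{eq:sys}. For small $\delta$ the rank persists and $\Omega^\dagger$ stays bounded. Each step of \eqref{eq:grad} multiplies $\Omega\chi^n-\eta$ by the Schur matrix $I-\kappa\Omega\Omega^\top$, and $\chi^n-\chi^0$ lies in the range of $\Omega^\top$. Hence $\chi^n\to\chi^0+\Omega^\dagger(\eta-\Omega\chi^0)=O(1)$. This limit solves \eqref{eq:sys}, so $\bar CY=-\hat F$ and $M\Upsilon(Y)=O(\delta)$. $\Box$

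\subsection{Stability And Termination of SPI}
In this subsection $Q>0$, but we require only $R\ge0$ and $R+B^\top B>0$. The case $R=0$ is used in Section~\ref{sec:q}. Put $Q_K=Q+K^\top RK$ and fix $0<a\le1$. Given $K$ and $\gamma>0$ with $\gamma A_K$ Schur, one SPI step computes
\begin{subequations}\label{eq:spi}
\begin{align}
P&=Q_K+\gamma^2A_K^\top PA_K,\label{eq:eval}\\
K_+&=\gamma^2(R+\gamma^2B^\top PB)^{-1}B^\top PA,\label{eq:imp}\\
\gamma_+&=\gamma+a\gamma(\sqrt{1+r}-1),\quad r=\frac{\sigma}{\|P-Q_+\|},\label{eq:step}
\end{align}
\end{subequations}
where $Q_+=Q_{K_+}$ and $\sigma=\sigma_{\min}(Q_+)$. We also write $A_+=A_{K_+}$. Rule \eqref{eq:step} is Scheme~1 of \cite{source}, whose cumulative coefficient is our $\gamma$. The step is repeated from $(K_+,\gamma_+)$ until $\gamma_+\ge1$, and then $K_+$ is returned. The next evaluation always takes place at the scale $\min\{\gamma_+,1\}$. We say that SPI \emph{breaks down} if $\min\{\gamma_+,1\}A_+$ is not Schur.

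Equation \eqref{eq:imp} says that $RK_+=\gamma^2B^\top PA_+$. Therefore $L^\top RK_++\gamma^2A_L^\top PA_+$ does not depend on the gain $L$, and there is one matrix $D$ such that
\begin{equation}\label{eq:key}
\boxed{P=Q+D+L^\top RK_++\gamma^2A_L^\top PA_+\quad\text{for all }L.}
\end{equation}
The choice $L=K_+$ gives
\begin{equation}\label{eq:sym}
P=Q_++D+\gamma^2A_+^\top PA_+.
\end{equation}
Since $u=-K_+x$ minimizes $u^\top Ru+\gamma^2(Ax+Bu)^\top P(Ax+Bu)$, it follows that
\begin{equation}\label{eq:min}
P-D\le Q_L+\gamma^2A_L^\top PA_L\quad\text{for all }L.
\end{equation}
Taking $L=K$ shows that $D\ge0$.

If $P=Q_+$, then \eqref{eq:sym} forces $A_+=0$. We read \eqref{eq:step} as $\gamma_+=\infty$, so SPI returns a stabilizing gain, and we leave this trivial case aside. Otherwise put $\epsilon=\gamma_+^2/\gamma^2-1$. With $s=\sqrt{1+r}-1$ we have $r=2s+s^2$ and $\epsilon=2as+a^2s^2$, whence
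\begin{equation}\label{eq:eps}
a^2r\le\epsilon\le ar.
\end{equation}

\begin{theorem}\label{thm:spi}
Let $(A,B)$ be stabilizable, and start SPI from any $(K_0,\gamma_0)$ with $\gamma_0A_{K_0}$ Schur.

(i). SPI does not break down if $a<1$ or if $R=0$. Any breakdown makes the next evaluation equation unsolvable.

(ii). Unless it breaks down, SPI returns a stabilizing gain after finitely many steps.

(iii). Let $R>0$. From a stabilizing gain, the iteration \eqref{eq:eval}--\eqref{eq:imp} with $\gamma=1$ produces stabilizing gains, and $(P,K)\to(P^*,K^*)$.
\end{theorem}

{\it Proof.}
Fix $L$ with $A_L$ Schur.

Proof of (i). By \eqref{eq:sym},
\begin{align*}
P-\gamma_+^2A_+^\top PA_+={}&(Q_+-\sigma I)+\big(\sigma I-\epsilon(P-Q_+)\big)\\
&+(1+\epsilon)D.
\end{align*}
The first and third terms are positive semidefinite, and by \eqref{eq:eps} the second is at least $(1-a)\sigma I$. Thus $\rho(\gamma_+A_+)\le1$, strictly if $a<1$. A breakdown therefore requires $a=1$, $\gamma_+\le1$ and an eigenpair $A_+z=\lambda z$ with $\gamma_+|\lambda|=1$. Tested on $z$, the next evaluation equation would give $z^*Q_+z=0$, which is impossible.

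All three terms annihilate such a $z$. If $R=0$, this means $Qz=\sigma z$, $Pz=\sigma(1+1/\epsilon)z$ and $Dz=0$. Applying \eqref{eq:key} to $z$ then gives $A_L^\top z=z/(\gamma_+^2\lambda)$. This eigenvalue has modulus $1/\gamma_+\ge1$, contrary to the choice of $L$.

Proof of (ii). A returned gain is stabilizing by the definition of breakdown. Suppose that SPI runs forever. Then $\gamma_k$ increases and stays below $1$, so $\epsilon_k\to0$. It suffices to show that $P_k$ is bounded, because \eqref{eq:eps} gives $\epsilon_k\ge a^2\sigma_{\min}(Q)/\|P_k\|$.

Consider one step, and let $P_+$ be the next value matrix. Along $x_{t+1}=\gamma_+A_+x_t$, with $x_0$ arbitrary, put
\[
g=\sum_{t\ge0}x_t^\top(Q_++D)x_t<\infty.
\]
Then $g\ge\sigma\|x\|_{\ell^2}^2$, and $g\ge x_0^\top(P_++D)x_0$ by (F1). Summing \eqref{eq:sym} along the trajectory gives
\begin{equation}\label{eq:g}
g-x_0^\top Px_0=\frac{\epsilon}{1+\epsilon}\sum_{t\ge1}x_t^\top Px_t\le\epsilon\|x\|_{\ell^2}\|Px\|_{\ell^2}.
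\end{equation}
To bound $Px$, read \eqref{eq:key} as a stable backward recursion:
\[
Px_t=f_t+\frac{\gamma^2}{\gamma_+}A_L^\top Px_{t+1},\quad f_t=(Q+D+L^\top RK_+)x_t.
\]
Since $\gamma^2/\gamma_+\le1$, iterating it yields $\|Px\|_{\ell^2}\le c_L\|f\|_{\ell^2}$ with $c_L=\sum_{t\ge0}\|A_L^t\|$. By Cauchy--Schwarz, for every vector $y$,
\[
(y^\top f_t)^2\le y^\top(Q_L+D)y\cdot x_t^\top(Q_++D)x_t.
\]
Also $\|D\|\le\|P-Q_+\|\le\sigma/\epsilon$ by \eqref{eq:sym} and \eqref{eq:eps}. Hence $\|f\|_{\ell^2}^2\le(\|Q_L\|+\sigma/\epsilon)g$, and the right side of \eqref{eq:g} is at most $\theta g$, where
\[
\theta=c_L\sqrt{\epsilon+\epsilon^2\|Q_L\|/\sigma_{\min}(Q)}.
\]
We have $\theta_k\to0$. Once $\theta\le1/2$, \eqref{eq:g} gives $P_++D\le(1+2\theta)P$, and so, by \eqref{eq:min},
\[
P_{k+1}\le Q_L+A_L^\top P_kA_L+2\theta_kP_k.
\]
The linear maps $Z\mapsto A_L^\top ZA_L+2\theta_kZ$ preserve order and tend to a Schur map. Comparison with the corresponding equality and (F2) show that $P_k$ is bounded.

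Proof of (iii). By \eqref{eq:sym} and (F1), $A_+$ is Schur and
\[
P=\sum_{t\ge0}(A_+^t)^\top(Q_++D)A_+^t\ge P_++D.
\]
So the value matrices decrease to a limit that is at least $Q$, and $D\to0$. In the limit, \eqref{eq:key} with $L=0$ is \eqref{eq:are}. Thus $P\to P^*$, and $K\to K^*$ by \eqref{eq:imp}. $\Box$

\begin{remark}
Conclusion (iii) is Hewer's theorem \cite{hewer}, with its usual monotonicity proof. The use of $P$ as a Lyapunov matrix for the improved gain is also classical; see \cite{pang,cao} in the present context. Identity \eqref{eq:key} is the linear-quadratic costate equation, and bounding a costate through a stabilizing gain is a familiar device in turnpike theory \cite{gruene}. Here it shows that a small increase of $\gamma$ raises the value by only a factor $1+O(\sqrt\epsilon)$, however large $P$ is.
\end{remark}

\section{Data-Driven COOT By Off-Policy SPI}
\subsection{Policy Evaluation From Data}
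Record $x$, $u$ and $\zeta$ for $t_0\le t\le t_f+1$, and take $\hat F=F_i(t_0)$. Put $Y_0=0$ and $Y_l=\col(X_l,U_l)$. For $l=0,\ldots,h$, define
\begin{gather*}
\tilde x_l=x-X_l\zeta,\qquad w_l=\col(\tilde x_l,u,\zeta),\\
G_l=[A,\;B,\;AX_l-X_lE].
\end{gather*}
Then
\begin{equation}\label{eq:data}
\tilde x_l(t+1)=G_lw_l(t)-X_l\big(\zeta(t+1)-E\zeta(t)\big).
\end{equation}
The observer error in the data is measured by
\[
\delta=\|F_i(t_0)-F\|+\max_{t_0\le t\le t_f}\|\zeta(t+1)-E\zeta(t)\|.
\]

Let $z=\col(x,u)$ and $J_K=\col(I,-K)$. A pair $(K,\gamma)$ is evaluated by seeking symmetric $P$ and $\Lambda$ such that
\begin{subequations}\label{eq:ls}
\begin{gather}
\tilde x_l(t+1)^\top P\tilde x_l(t+1)=w_l(t)^\top\Lambda w_l(t),\label{eq:lsa}\\
P=Q_K+\gamma^2J_K^\top\Lambda_{zz}J_K\label{eq:lsb}
\end{gather}
\end{subequations}
for $t_0\le t\le t_f$, where the subscripts of $\Lambda$ denote blocks. One eliminates $\Lambda_{xx}$ by \eqref{eq:lsb} and solves \eqref{eq:lsa} by least squares. This is the regression of \cite[Sec.~IV]{source}, whose unknowns $L_1,\ldots,L_5$ are $\Lambda_{xu}$, $\Lambda_{uu}$, $\Lambda_{x\zeta}$, $\Lambda_{u\zeta}$, $\Lambda_{\zeta\zeta}$.

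Let the rows of $\Gamma(w)$ list the quadratic monomials of $w(t)$, $t_0\le t\le t_f$. The rank condition of \cite{source} is that
\begin{equation}\label{eq:rank}
\text{each }\Gamma(w_l)\text{ has full column rank}.
\end{equation}

\begin{lemma}\label{lem:data}
Assume \eqref{eq:rank}, and replace $\tilde x_l(t+1)$ on the left of \eqref{eq:lsa} by $G_lw_l(t)$. The regression has full column rank if and only if \eqref{eq:eval} has a unique solution $P$. It then returns this $P$ and $\Lambda=G_l^\top PG_l$.
\end{lemma}

{\it Proof.}
The residual of \eqref{eq:lsa} is $w_l^\top(G_l^\top PG_l-\Lambda)w_l$. The symmetric matrix $G_l^\top PG_l-\Lambda$ is affine in the free unknowns and has equally many independent entries. So the regression matrix is $\Gamma(w_l)$ times a square matrix that depends only on $(G_l,K,\gamma)$. The latter is nonsingular exactly when $\Lambda=G_l^\top PG_l$ and \eqref{eq:lsb} have a unique common solution. Substituting the first equation into the second gives \eqref{eq:eval}. $\Box$

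This is the usual rank argument of off-policy learning \cite{jiang2012,pang}, written without vectorization.

\subsection{COOT Algorithm 1 And Its Convergence}
Algorithm~\ref{alg1} restates the first algorithm of \cite{source}. We read its initial test as rejecting every trial without a unique positive definite solution, and its ``sufficiently small'' $\alpha^0$ as $\alpha^0\rho(A_{K_0})<1$.

\begin{algorithm}[!h]
\caption{Off-Policy SPI of Li and Dong}\label{alg1}
\begin{algorithmic}[1]
\STATE Choose any $K_0$, a sequence $\beta_n\downarrow0$, and $\alpha^0>0$ with $\alpha^0\rho(A_{K_0})<1$. Record the data.
\STATE Let $\gamma_0$ be the first $\beta_n+\alpha^0$ for which the regression with $l=0$ and $K=K_0$ has full column rank and gives $P>0$.
\STATE Run SPI, taking $P$, $B^\top PB=\Lambda_{uu}$ and $B^\top PA=\Lambda_{ux}$ from the regression with $l=0$.
\STATE Continue with $\gamma=1$ until successive values of $P$ agree to a given positive tolerance. Let $K$ be the last gain evaluated.
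\STATE For $l=1,\ldots,h$, solve the regression at $(K,1)$ and put $\Xi_l=-\Lambda_{x\zeta}-\Lambda_{xu}U_l$. Take $Y$ from the limit of \eqref{eq:grad}, and apply \eqref{eq:ctrl} with $T=U+KX$.
\end{algorithmic}
\end{algorithm}

We also consider a replacement for the last step, which is not in \cite{source}. It combines the data representation of \cite{depersis} with the idea in \cite{huang} of updating the regulator solution along with the observer.

{\bf Step 5$'$.} Compute
\[
[\hat A,\hat B]=[x(t_0+1),\ldots,x(t_f+1)]\,[z(t_0),\ldots,z(t_f)]^\dagger.
\]
Let $Y(t)$ be the least-squares solution of least Frobenius norm of \eqref{eq:reg}, with $(\hat A,\hat B,E_i(t),F_i(t))$ in place of $(A,B,E,F)$. Apply \eqref{eq:ctrl} with $T(t)=U(t)+KX(t)$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{A1}--\ref{A4}, \eqref{eq:mu} and \eqref{eq:rank} hold, with $Q>0$ and $R>0$. Let $0<a<1$, or let $a=1$ and suppose that SPI does not break down. Then Algorithm~\ref{alg1} solves the COOT problem in the following sense, for every follower.

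(i). Whatever the observer errors, Steps 2--4 end after finitely many iterations. All gains in Step 4 are stabilizing, and they converge to $K^*$ if that step is continued.

(ii). Let $A$ be nonsingular. If $\delta=0$, Step 5 gives $e(t)\to0$. More generally, there are $c,\delta_0>0$ such that $\delta\le\delta_0$ implies
\[
\|e(t)\|\le o(1)+c\,\delta\max_{s\le t}\|v(s)\|.
\]
These constants depend on the data only through an upper bound on the samples and a positive lower bound on the $\sigma_{\min}(\Gamma(w_l))$.

(iii). With Step 5$'$ in place of Step 5, $e(t)\to0$ for singular as well as nonsingular $A$, and for every $\delta$.
\end{theorem}

{\it Proof.}
(i). Since $X_0=0$, the last term of \eqref{eq:data} vanishes for $l=0$, so Lemma~\ref{lem:data} applies to the actual data. By (F1), Step 2 accepts $\gamma$ exactly when $\gamma A_{K_0}$ is Schur, and this holds for large $n$. Steps 3 and 4 then coincide with the iterations of Theorem~\ref{thm:spi}.

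(ii). By \eqref{eq:data}, each regression in Step 5 is an $O(\delta)$ perturbation of the one in Lemma~\ref{lem:data}. The factorization in that lemma bounds the least singular value of the latter below by a positive constant times $\sigma_{\min}(\Gamma(w_l))$. For small $\delta$ we therefore get $\Lambda=G_l^\top PG_l+O(\delta)$, and
\begin{align*}
\Xi_l&=-A^\top P(AX_l-X_lE+BU_l)+O(\delta)\\
&=A^\top P\,\Upsilon(Y_l)+O(\delta).
\end{align*}
Apply Lemma~\ref{lem:reg} with $M=A^\top P$, and then Lemma~\ref{lem:track}.

(iii). The samples $z(t)$ span their space. Otherwise the square of a nonzero linear form would vanish on them, contrary to \eqref{eq:rank}. Hence $[\hat A,\hat B]=[A,B]$. The pseudoinverse is smooth near a surjective map, so by Section~\ref{sec:reg} and Lemma~\ref{lem:obs}, $Y(t)$ tends exponentially to a solution of \eqref{eq:reg}. Apply Lemma~\ref{lem:track}. $\Box$

\begin{remark}
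The proof of \cite[Thm.~4]{source} takes $t_0$ large and passes to zero observer error. Conclusion (ii) makes this passage precise. By Lemma~\ref{lem:obs}, $\delta$ decays exponentially in $t_0$, and so does $c\delta$ if the two bounds on the data hold uniformly.
\end{remark}

\section{$Q$-Learning as SPI for a Lifted Plant}\label{sec:q}
\subsection{COOT Algorithm 2}
Let $Q_R=\mathrm{diag}\{Q,R\}$. The second algorithm of \cite{source} evaluates $(K,\gamma)$ by solving
\begin{equation}\label{eq:q}
z(t)^\top(H-Q_R)z(t)=\gamma^2x(t+1)^\top J_K^\top HJ_Kx(t+1)
\end{equation}
for a symmetric $H$ by least squares. It differs from Algorithm~\ref{alg1} in three further ways.

1). It sets $P=J_K^\top HJ_K$ and $K_+=H_{uu}^{-1}H_{ux}$, and applies the tests of Steps 2 and 4 to $H$.

2). It updates $\gamma$ by Scheme~1 or by Scheme~2, which is \eqref{eq:step} with $r=\sigma_{\min}(Q_R)/\|H-Q_R\|$.

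3). In Step 5 it inserts $P$ and $\Lambda_{zz}=H-Q_R$ into \eqref{eq:lsa} and solves only for the blocks that involve $\zeta$.

Let $\Gamma_\zeta(w_l)$ consist of the columns of $\Gamma(w_l)$ that involve $\zeta$. The rank condition is now that
\begin{equation}\label{eq:rank2}
\Gamma(z)\text{ and each }\Gamma_\zeta(w_l),\ l\ge1,\text{ have full column rank}.
\end{equation}

\subsection{Reduction to SPI}
\begin{theorem}\label{thm:q}
Theorem~\ref{thm:main} holds for Algorithm~2 with either scheme, with \eqref{eq:rank2} in place of \eqref{eq:rank} and $\Gamma_\zeta(w_l)$ in place of $\Gamma(w_l)$. Scheme~2 does not break down for any $0<a\le1$.
\end{theorem}

{\it Proof.}
Let $G=[A,B]$, so that $x(t+1)=Gz(t)$. As in Lemma~\ref{lem:data}, the rank of $\Gamma(z)$ reduces \eqref{eq:q} to
\begin{equation}\label{eq:lift}
H=Q_R+\gamma^2(J_KG)^\top H(J_KG).
\end{equation}
The matrices $J_KG$ and $GJ_K=A_K$ have the same spectral radius. Hence Step 2 again accepts exactly when $\gamma A_{K_0}$ is Schur. When $\gamma A_K$ is Schur, substitution shows that the solution of \eqref{eq:lift} is $H=Q_R+\gamma^2G^\top PG$, with $P$ from \eqref{eq:eval}. Thus $P$ and $K_+$ are those of \eqref{eq:spi}, and Theorem~\ref{thm:spi} covers Scheme~1 and Step 4.

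For Scheme~2, consider the lifted plant and weights
\[
\mathsf A=\begin{bmatrix}A&B\\0&0\end{bmatrix},\quad
\mathsf B=\begin{bmatrix}0\\I\end{bmatrix},\quad
\mathsf Q=Q_R,\quad \mathsf R=0.
\]
The gain $KG$ gives the closed loop $J_KG$, so this plant is stabilizable. For it, \eqref{eq:eval} is \eqref{eq:lift}, \eqref{eq:imp} returns $H_{uu}^{-1}H_{ux}G=K_+G$, and \eqref{eq:step} is Scheme~2. Theorem~\ref{thm:spi} with $\mathsf R=0$ excludes breakdown and gives finite termination.

In Step 5 the regression matrix is $\Gamma_\zeta(w_l)$, up to column scaling. By \eqref{eq:data}, the blocks of $G_l^\top PG_l$ satisfy this regression up to $O(\delta)$. So again $\Lambda=G_l^\top PG_l+O(\delta)$, and (ii) follows as before. The proof of (iii) used only the rank of $\Gamma(z)$. $\Box$

\section{Examples}\label{sec:ex}
The following exact computations show that none of the four qualifications can simply be dropped.

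{\it 1) Observer gains.} The condition $0<\mu_i<2/\rho(\mathcal H)$ of \cite[Lem.~1]{source} does not imply \eqref{eq:mu}. Take three followers on a directed cycle, each also receiving from the leader, with unit weights. The eigenvalues of $\mathcal H$ are $1$ and $(5\pm\mathrm i\sqrt3)/2$. For $\mu_i=3/4<2/\sqrt7$ we get $\rho(\mathcal H^\mu)^2=19/16$.

The other examples have one scalar follower, with $B=C=R=E=1$, $S=0$, $F=-1$, $Q=2$ and $v(0)=\zeta_1(0)=E_1(0)=1$. Assumptions~\ref{A1}--\ref{A4} hold, and generic inputs give \eqref{eq:rank}.

{\it 2) Scheme 1 with $a=1$.} Let $A=2$, $K_0=1$ and $\gamma_0=1/2$. Then $P=4$, $K_+=1$, $r=3$ and $\gamma_+=1$. SPI returns a gain with $A_+=1$, and the next evaluation equation is $P=3+P$.

{\it 3) Singular $A$.} Let $A=0$ and $F_1(0)=F$, so that $\delta=0$. Then $K=0$ and every $\Xi_l$ is zero. From $\chi^0=0$, \eqref{eq:grad} converges to $(X,U)=(1,0)$, whereas \eqref{eq:reg} requires $(1,1)$. Step 5 gives $u=0$ and $e(t)\to-1$.

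{\it 4) Observer error in the data.} Let $A=2$, $a<1$, $F_1(0)=0$ and $\mu_1h_{11}=1/2$. Then $\hat F=-1+2^{-t_0}$ and $\delta=2^{-t_0}$. Step 5 solves \eqref{eq:reg} with $\hat F$ in place of $F$, so $e(t)\to-\delta$. The order of the bound in Theorem~\ref{thm:main}(ii) is attained.

\section{Conclusion}
The two COOT theorems of \cite{source} have been reproved, with the qualifications stated in Theorems~\ref{thm:main} and~\ref{thm:q}. First, identity \eqref{eq:key} gave the stability, finite termination and optimality of the model-based iteration. Then, the rank conditions identified the data-driven iterations with that iteration, on the plant or on its lift. Finally, four examples showed where the unqualified statements fail.

\begin{thebibliography}{18}

\bibitem{hewer}
G.~Hewer, ``An iterative technique for the computation of the steady state gains for the discrete optimal regulator,'' \emph{IEEE Trans. Autom. Control}, vol.~16, no.~4, pp. 382--384, 1971.

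\bibitem{jiang2012}
Y.~Jiang and Z.-P. Jiang, ``Computational adaptive optimal control for continuous-time linear systems with completely unknown dynamics,'' \emph{Automatica}, vol.~48, no.~10, pp. 2699--2704, 2012.

\bibitem{lopez}
V.~G. Lopez, M.~Alsalti, and M.~A. M{\"u}ller, ``Efficient off-policy $Q$-learning for data-based discrete-time LQR problems,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~5, pp. 2922--2933, 2023.

\bibitem{huangbook}
J.~Huang, \emph{Nonlinear Output Regulation: Theory and Applications}. SIAM, 2004.

\bibitem{huang}
J.~Huang, ``The cooperative output regulation problem of discrete-time linear multi-agent systems by the adaptive distributed observer,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~4, pp. 1979--1984, 2017. Updated version: arXiv:1703.10359.

\bibitem{jiang2023}
Y.~Jiang, W.~Gao, J.~Wu, T.~Chai, and F.~L. Lewis, ``Reinforcement learning and cooperative $H_\infty$ output regulation of linear continuous-time multi-agent systems,'' \emph{Automatica}, vol. 148, p. 110768, 2023.

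\bibitem{source}
D.~Li and J.~Dong, ``Cooperative optimal output tracking for discrete-time multiagent systems: Stabilizing policy iteration frameworks,'' arXiv:2501.06510, 2025.

\bibitem{lamperski}
A.~Lamperski, ``Computing stabilizing linear controllers via policy iteration,'' in \emph{Proc. 59th IEEE Conf. Decis. Control}, 2020, pp. 1902--1907.

\bibitem{chen}
C.~Chen, F.~L. Lewis, and B.~Li, ``Homotopic policy iteration-based learning design for unknown linear continuous-time systems,'' \emph{Automatica}, vol. 138, p. 110153, 2022.

\bibitem{pang}
Z.~Pang, S.~Tang, J.~Cheng, and S.~He, ``Scaling policy iteration based reinforcement learning for unknown discrete-time linear systems,'' arXiv:2411.07825, 2024.

\bibitem{damping}
D.~Li and J.~Dong, ``Data-based efficient off-policy stabilizing optimal control algorithms for discrete-time linear systems via damping coefficients,'' arXiv:2412.20845, 2024.

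\bibitem{perdomo}
J.~C. Perdomo, J.~Umenberger, and M.~Simchowitz, ``Stabilizing dynamical systems via policy gradient methods,'' arXiv:2110.06418, 2021.

\bibitem{zhao}
F.~Zhao, X.~Fu, and K.~You, ``Convergence and sample complexity of policy gradient methods for stabilizing linear systems,'' arXiv:2205.14335, 2022.

\bibitem{zhang}
X.~Zhang and G.~Jia, ``Computing stabilizing feedback gains for stochastic linear systems via policy iteration method,'' arXiv:2508.05214, 2025.

\bibitem{cao}
X.~Cao, B.-C. Wang, and Y.~Cao, ``Stabilizer design for policy iteration in stochastic linear quadratic control: A spectrum-assignment approach,'' arXiv:2608.05953, 2026.

\bibitem{lewis}
F.~L. Lewis, D.~Vrabie, and V.~L. Syrmos, \emph{Optimal Control}. John Wiley \& Sons, 2012.

\bibitem{gruene}
L.~Gr{\"u}ne, M.~Schaller, and A.~Schiela, ``Exponential sensitivity and turnpike analysis for linear quadratic optimal control of general evolution equations,'' \emph{J. Differential Equations}, vol. 268, no.~12, pp. 7311--7341, 2020.

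\bibitem{depersis}
C.~De~Persis and P.~Tesi, ``Formulas for data-driven control: Stabilization, optimality, and robustness,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~3, pp. 909--924, 2020.

\end{thebibliography}
\end{document}
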